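\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title{\bf Semiconcavity without Convexity in Optimal Control with State-Dependent Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove semiconcavity with a linear modulus, jointly in time and history, for the value functional of finite-horizon control problems with state-dependent delays. The control set is any compact metric space, and we assume neither convexity nor any regularity of optimal controls. The data are $C^{1,1}$ in time and state, the terminal cost depends on the final state, and the delayed times increase at a positive rate. For one positive delay, the estimate holds in the uniform norm on bounded sets of Lipschitz histories. When the derivatives of the histories also have uniformly bounded variation, it holds in the $W^{1,1}$ norm in two further cases: one delay that may vanish, and any number of positive, pairwise distinct delays whose rates of change depend weakly enough on the control. These two cases rest on an a priori estimate: in a regularized problem, optimality bounds a signed area swept out by the delayed velocity, uniformly in the regularization. Examples show that semiconcavity with a linear modulus can fail if a delayed time stalls, if two delays cross, or if two delays act on histories that are only uniformly Lipschitz.

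\medskip
\noindent\textbf{2020 AMS:} 49L25, 49N60; 49K21; 34K35; 34K43
\end{abstract}

\section{Introduction}

\subsection*{The model and motivations}

We study the control system
\begin{equation}\label{eq:state}
\dot x(s)=f\bigl(s,x(s),x(D_1(s)),\dots,x(D_m(s)),\alpha(s)\bigr),
\qquad D_j(s)=s-\tau_j(s,x(s)),
\end{equation}
on $[t,T]$, with a Lipschitz history $x(t+\cdot)=w$, and the value functional $\rho(t,w)$ of a Bolza cost. For $m=1$, Jiang, Mendico, Wei, Zeng and Zheng \cite{JMWZZ} characterized $\rho$ as the viscosity solution of a Hamilton--Jacobi equation with co-invariant derivatives, and began the study of its semiconcavity.

Without delay, semiconcavity is the basic regularity theorem for value functions, and it needs nothing but smooth data \cite[Chapter 7]{CS}. The reason is that the cost of a fixed control is $C^{1,1}$ in the initial state, uniformly in the control. This argument fails for \eqref{eq:state}. Perturbing the state moves the point $D_j(s)$ at which the past is read, so the second variation of the cost contains terms
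\begin{equation}\label{eq:bad}
\int_t^T q_j(s)\cdot\ddot x(D_j(s))\,\eta_j(s)^2\,ds .
\end{equation}
Here $\eta_j$ is the displacement of $D_j$, and $q_j$ is the derivative of the pre-Hamiltonian in the $j$th delayed state. For a measurable control, $q_j$ and $\dot x$ are merely bounded, and \eqref{eq:bad} has no meaning.

In \cite[Theorems 6.5 and 6.6]{JMWZZ} the difficulty is met by assuming that the control set is convex and that the pre-Hamiltonian is uniformly convex in the control, so that optimal controls are Lipschitz. Semiconcavity then holds in the $H^1$ norm, for piecewise $C^{1,1}$ histories with a bounded number of corners. The joint estimate in time and history needs a compatibility condition as well. This leaves open whether semiconcavity is a general property of such problems, or one that is lost when controls are bang-bang, chatter, or fail to exist. We show that no convexity and no regularity of the controls is needed.

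\subsection*{Main results}

Throughout, the control set is a compact metric space, the data are $C^{1,1}$ in time and state, the terminal cost is a function of $x(T)$, and $\dot D_j>0$ (Assumptions \ref{ass:data} and \ref{ass:mon}). The last condition is also a standing hypothesis of \cite{JMWZZ}. Write
\[
\Delta^2\rho:=\rho(t+h,w+w_0)+\rho(t-h,w-w_0)-2\rho(t,w).
\]

The first result (Theorem \ref{thm:A}) concerns one positive delay. On bounded sets of Lipschitz histories,
\begin{equation}\label{eq:A}
\Delta^2\rho\le C\bigl(|h|+\|w_0\|_\infty\bigr)^2 .
\end{equation}
Thus the classical theorem holds on the whole phase space, in the uniform norm and with no compatibility condition. The proof reparametrizes the control in time so that the perturbed trajectory reads its past at the same stage of the control as before. This makes $\eta_1$ vanish.

Such a synchronization is not available for several delays, since it imposes $m$ conditions on one function. It also degenerates when the delay approaches zero. The main part of the paper treats these cases. On bounded sets of histories with derivative of bounded variation, we prove
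\begin{equation}\label{eq:B}
\Delta^2\rho\le C\bigl(|h|+\|w_0\|_\infty\bigr)\bigl(|h|+\|w_0\|_\infty+\|\dot w_0\|_1\bigr)
\end{equation}
in each of the following situations:
\begin{itemize}
\item one delay, which may vanish on an arbitrary set (Theorem \ref{thm:B});
\item any number of positive, pairwise distinct delays, provided that a change of the control value alters the rates $\dot D_j$ by at most a constant $\kappa>0$, which depends only on the dimensions and on the bounds for these rates (Theorem \ref{thm:C}).
\end{itemize}
The last proviso does not ask that the delays be small or nearly constant. It is automatic when the delays depend on positions and the control acts on accelerations. It also covers semiconcavity with respect to distinct positive constant delays (Remark \ref{rem:const}).

Both theorems follow from an a priori estimate, Proposition \ref{prop:area}. Along minimizers of a regularized problem, the signed areas
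\[
\int_J q_j(s)\cdot\ddot x(D_j(s))\,ds
\]
over intervals $J$ no longer than the delay are bounded, independently of the regularization. No bound on the variation of the control is involved. We show that if such an area were large, an explicit oscillating change of time would lower the cost.

Section \ref{sec:ex} gives three counterexamples with smooth data. The condition $\dot D_j>0$ cannot be dropped. For two delays, neither their separation nor the bound on the variation of $\dot w$ can be dropped. We do not know whether the smallness of $\kappa$ is necessary, or whether Theorem \ref{thm:B} extends to all Lipschitz histories. Our hypotheses are stronger than those of \cite{JMWZZ} in two respects: that paper needs less regularity in time, and lets the terminal cost depend on the final history.

\subsection*{Historical background}

For the general theory of state-dependent delays we refer to \cite{HKWW}. The limited smoothness of solutions with respect to their data is a known obstacle in that theory; see \cite{KW}, and \cite{KT} for second derivatives with respect to constant delays. Viscosity solutions for delay and path-dependent problems are studied in \cite{Pl,GP}. Semiconcavity has been obtained for a minimum time problem with constant delay \cite{CP}, and used for stochastic problems with distributed delays \cite{dFS}. The term \eqref{eq:bad} does not arise in those settings. For state-dependent delays, the only earlier semiconcavity results we know are those of \cite{JMWZZ}.

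Several of our tools have precedents. Time transformations that turn one state-dependent delay into a prescribed delay were studied by Brunner and Maset \cite{BM}; Section \ref{sec:one} uses an infinitesimal version of this idea. Rescaling the control is the usual way to prove semiconcavity in time \cite{CS}. Lemma \ref{lem:lip} follows the argument of \cite[Lemma 6.2]{JMWZZ}, although we never use the size of the resulting Lipschitz constant. That optimality constrains the area terms of a second variation is the principle behind Goh's condition \cite{Goh}, and imposing finitely many linear constraints by counting negative directions is standard in that theory \cite[Chapter 20]{AS}. We have not found the uniform area bound, or the construction in Lemma \ref{lem:osc}, in the literature.

\medskip
Section \ref{sec:set} states the assumptions. Section \ref{sec:reg} regularizes the problem, and Section \ref{sec:var} computes the second variation along changes of time. Section \ref{sec:one} treats one positive delay. Section \ref{sec:area} proves the area estimate, Section \ref{sec:many} applies it, and Section \ref{sec:ex} contains the counterexamples.

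\section{Setting of the problem}\label{sec:set}

Let $I=[t_0,T]$, $\bar\tau>0$ and $m\ge1$, and let $A$ be a nonempty compact metric space. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$, the essential total variation $\Var$, and $\osc=\sup-\inf$ are taken over the domain of the function unless another set is indicated. For $R>0$ we use the convex sets
\begin{align*}
V(R)&=\{w\in\operatorname{Lip}([-\bar\tau,0];\R^n):\ \|w\|_\infty\le R,\ \|\dot w\|_\infty\le R\},\\
V_{BV}(R)&=\{w\in V(R):\ \Var\dot w\le R\}.
\end{align*}
We write $y=(y_1,\dots,y_m)\in(\R^n)^m$ for the delayed states.

\begin{assumption}\label{ass:data}
The data satisfy the following conditions.
\begin{enumerate}
\item The functions $f(s,z,y,a)\in\R^n$ and $L(s,z,y,a)\in\R$ are continuous on $I\times\R^n\times(\R^n)^m\times A$, and $|f|\le C_f(1+|z|+\sum_j|y_j|)$.
\item They are differentiable in $(s,z,y)$. On bounded sets, these derivatives are bounded and Lipschitz in $(s,z,y)$, uniformly in $a$.
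\item The functions $g:\R^n\to\R$ and $\tau_j:I\times\R^n\to[0,\bar\tau]$ are $C^{1,1}$ on bounded sets.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:mon}
For all $j$ and all $(s,z,y,a)$,
\[
\mathsf b_j(s,z,y,a):=1-\partial_s\tau_j(s,z)-\nabla_z\tau_j(s,z)\cdot f(s,z,y,a)>0 .
\]
\end{assumption}

Both assumptions are in force until Section \ref{sec:ex}. Fix $R>0$. By Gronwall's inequality, solutions of \eqref{eq:state} with history in $V(R)$ are uniformly Lipschitz and satisfy
\[
|x|\le R':=(1+R)e^{(m+1)C_f(T-t_0)}.
\]
Let $\mathcal K_R$ be the compact set of all $(s,z,y,a)$ with $|z|,|y_j|\le R'$, and fix $\beta\ge1$ such that
\begin{equation}\label{eq:beta}
\beta^{-1}\le \mathsf b_j\le\beta\quad\text{on }\mathcal K_R,\qquad j=1,\dots,m .
\end{equation}
The letter $C$ denotes constants that depend only on the data, $R$ and $\beta$. Two such solutions $x,x'$, with delayed times $D_j,D_j'$, satisfy
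\begin{equation}\label{eq:basic}
|x(D_j(s))-x'(D_j'(s))|\le C\sup_{r\le s}|x(r)-x'(r)| .
\end{equation}
This gives uniqueness for each measurable control $\alpha:[t,T]\to A$; existence follows as usual from Schauder's theorem. The value functional is
\[
\rho(t,w)=\inf_\alpha\Bigl\{\int_t^T L\bigl(s,x(s),x(D_1(s)),\dots,x(D_m(s)),\alpha(s)\bigr)\,ds+g(x(T))\Bigr\}.
\]
The infimum need not be attained.

\section{Regularization}\label{sec:reg}

We first pass to problems whose minimizers exist and are Lipschitz. For $\nu\in(0,1]$, let $A_\nu$ be a finite $\nu$-net of $A$, and let $\Delta_\nu\subset\R^{A_\nu}$ be the simplex of probability vectors. We make three changes.
\begin{itemize}
\item Controls are measurable maps $\mu:[t,T]\to\Delta_\nu$, and $f,L$ are averaged with respect to $\mu(s)$.
\item The term $\nu\int_t^T|\mu|^2\,ds$ is added to the cost, where $|\mu|\le1$ is the Euclidean norm.
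\item Each delay $\tau_j$ is replaced by $\tau_j+\nu$.
\end{itemize}
Histories are now defined on $[-\bar\tau-1,0]$, and those given on $[-\bar\tau,0]$ are extended by a constant. The bounds of Section \ref{sec:set} still hold. We denote the new value by $\rho_\nu$. \emph{Constants $C$ never depend on $\nu$.}

\begin{lemma}\label{lem:conv}
The infimum defining $\rho_\nu$ is attained, and $\rho_\nu\to\rho$ pointwise as $\nu\to0$. On histories with $\|w\|_\infty,\|\dot w\|_\infty\le R$, the functional $\rho_\nu$ is Lipschitz in $(t,w)$ for the uniform norm.
\end{lemma}

\begin{proof}
If controls converge weakly-$*$, the Arzel\`a--Ascoli theorem and uniqueness show that the trajectories converge uniformly, so the unpenalized costs converge. The penalty is weakly-$*$ lower semicontinuous. Hence a minimizer exists. Controls with values in the vertices of $\Delta_\nu$ are weakly-$*$ dense, so averaging does not change the unpenalized infimum.

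By \eqref{eq:basic} and Gronwall's inequality, the penalty and the increase of the delays change each cost by $O(\nu)$. Replacing $\alpha(s)$ by a nearest point of $A_\nu$ changes it by $o(1)$, uniformly in $\alpha$. Thus $\rho_\nu\to\rho$. The Lipschitz property follows from the same Gronwall estimate; to compare two initial times, translate the control and then truncate or extend it.
\end{proof}

A \emph{test datum} consists of $t\in[t_0,T)$, $h\in\R$, and smooth functions $w,w_0$ on $[-\bar\tau-1,0]$ with $\|w\|_\infty,\|\dot w\|_\infty\le R$. We require $h=0$ if $t=t_0$. Set
\[
\mathcal D_\nu:=\limsup_{\eps\to0}
\frac{\rho_\nu(t+\eps h,w+\eps w_0)+\rho_\nu(t-\eps h,w-\eps w_0)-2\rho_\nu(t,w)}{\eps^2}.
\]

\begin{lemma}\label{lem:red}
Let $\Omega(h,w_0)$ be the right-hand side of \eqref{eq:A} or of \eqref{eq:B}. If $\mathcal D_\nu\le\Omega$ for all $\nu$ and all test data, then $\Delta^2\rho\le\Omega$ whenever $t\pm h\in I$ and $w\pm w_0\in V(R)$. If $\mathcal D_\nu\le\Omega$ for all $\nu$ and all test data with $\|\ddot w\|_1\le3R$, the same conclusion holds for $w\pm w_0\in V_{BV}(R)$.
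\end{lemma}

\begin{proof}
Extend $w$ and $w_0$ to $\R$ by constants and mollify them. This preserves the bounds defining $V(R)$ and does not increase $\Omega$. If $w\pm w_0\in V_{BV}(R)$, the second derivatives of their mollifications have $L^1$ norm at most $3R$. For the mollified histories and $t<T$, the function
\[
\lambda\mapsto\rho_\nu(t+\lambda h,w+\lambda w_0)-\tfrac12\Omega\lambda^2
\]
is continuous on $[-1,1]$, and its upper symmetric second derivative is nonpositive on $(-1,1)$. It is therefore concave, which gives $\Delta^2\rho_\nu\le\Omega$. By Lemma \ref{lem:conv} we may include $t=T$, remove the mollification, and let $\nu\to0$.
\end{proof}

From now on we fix $\nu$, a test datum, and a minimizer $\mu$ for $\rho_\nu(t,w)$, with trajectory $x$. We add time and running cost to the state:
\[
X(s)=\Bigl(s,\,x(s),\,\int_t^sL\Bigr)\quad(s\ge t),\qquad X(s)=(s,w(s-t),0)\quad(s\le t).
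\]
Put $F=(1,f,L)$, $G(s,z,u)=g(z)+u$ and $\ell_j(s,z,u)=s-\tau_j(s,z)-\nu$, and write $v=\dot X$. On $[t,T]$,
\[
v=F(X,X\circ D_1,\dots,X\circ D_m,\mu),\qquad D_j=\ell_j(X),\qquad
b_j:=\dot D_j=\nabla\ell_j\cdot v\in[\beta^{-1},\beta].
\]
In particular, $D_j$ is bi-Lipschitz. Let $F_0,F_1,\dots,F_m$ be the Jacobians of $F$ in its current and delayed arguments. Like $\nabla\ell_j$, they are evaluated along the minimizer. The linearized operator is
\[
\mathcal L\xi=F_0\xi+\sum_{j=1}^mF_j\bigl(\xi\circ D_j+(\nabla\ell_j\cdot\xi)\,v\circ D_j\bigr).
\]
Writing $q_j=F_j^\top p$ for $0\le j\le m$, define the adjoint arc $p$ by $p(T)=\nabla G(X(T))$ and
\[
-\dot p=q_0+\sum_{j=1}^m(q_j\cdot v\circ D_j)\nabla\ell_j
+\sum_{j=1}^m\mathbf 1_{\{s\le D_j(T)\}}\,\frac{q_j}{b_j}\circ D_j^{-1}.
\]
This is a linear backward Volterra equation with bounded coefficients. Its solution is Lipschitz, and $|p|+|q_j|\le C$. A change of variables shows that
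\begin{equation}\label{eq:dual}
p(T)\cdot\xi(T)=\int_t^Tp\cdot(\dot\xi-\mathcal L\xi)\,ds
\end{equation}
for every absolutely continuous $\xi$ that vanishes for $s\le t$.

\begin{lemma}\label{lem:lip}
The control $\mu$ has a Lipschitz representative.
\end{lemma}

\begin{proof}
Let $\mu'$ be another control, and let $X_\eps$ be the trajectory of $\mu+\eps(\mu'-\mu)$, with delayed times $D_j^\eps$. By \eqref{eq:basic}, the quotients $\xi_\eps=(X_\eps-X)/\eps$ are uniformly Lipschitz. Moreover,
\[
X_\eps(D_j^\eps)-X(D_j)=\eps\xi_\eps(D_j^\eps)+X(D_j^\eps)-X(D_j),
\]
and $X$ is differentiable at $D_j(s)$ for a.e.\ $s$. By dominated convergence, every uniform limit $\xi$ of the quotients as $\eps\downarrow0$ solves $\dot\xi=\mathcal L\xi+\sum_a(\mu'_a-\mu_a)F^a$, where $F^a=F(X,X\circ D_1,\dots,X\circ D_m,a)$. Optimality and \eqref{eq:dual} give
\[
\int_t^T\sum_a(p\cdot F^a+2\nu\mu_a)(\mu_a'-\mu_a)\,ds\ge0 .
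\]
Hence $\mu$ is a.e.\ the projection onto $\Delta_\nu$ of the Lipschitz function $-(p\cdot F^a)_a/(2\nu)$.
\end{proof}

Consequently $b_j$ and $q_j$ are Lipschitz on $[t,T]$, and $v$ is Lipschitz on each side of $t$, with a possible jump at $t$. With $\dot v$ the pointwise derivative, the \emph{area densities}
\[
c_j:=q_j\cdot\dot v\circ D_j,\qquad j=1,\dots,m,
\]
belong to $L^\infty(t,T)$. These Lipschitz constants and $L^\infty$ norms may blow up as $\nu\to0$, and only their finiteness will be used.

\section{Second variation along changes of time}\label{sec:var}

A \emph{shift} is a Lipschitz function $\psi:[t-\bar\tau-1,T]\to\R$ with $\psi(s)=h$ for $s\le t$ and $\psi(T)=0$. Given a shift, define $\zeta$ by $\zeta(s)=(h,w_0(s-t),0)$ for $s\le t$ and, on $[t,T]$, by the linear system
\begin{equation}\label{eq:zeta}
\dot\zeta=\dot\psi\,v+\mathcal M,\qquad
\mathcal M=F_0\zeta+\sum_{j=1}^mF_j(\zeta\circ D_j+\eta_j\,v\circ D_j),\qquad
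\eta_j=\nabla\ell_j\cdot\zeta-\psi\circ D_j .
\end{equation}
The first component of $\zeta$ is $\psi$. Differentiating $\eta_j$, we obtain
\begin{equation}\label{eq:eta}
\dot\eta_j=b_j(\dot\psi-\dot\psi\circ D_j)+\mathcal N_j,\qquad
\mathcal N_j=\nabla\ell_j\cdot\mathcal M+\Bigl(\frac{d}{ds}\nabla\ell_j\Bigr)\cdot\zeta .
\end{equation}
Both $\mathcal M$ and $\mathcal N_j$ are linear in $\zeta$ and its delayed values, and
\begin{equation}\label{eq:MN}
|\mathcal M|+|\mathcal N_j|\le C\Bigl(|\zeta|+\sum_i|\zeta\circ D_i|\Bigr).
\end{equation}
Finally, set
\[
Q(\psi)=\int_t^T\dot\psi\;p\cdot\mathcal M\,ds+\frac12\sum_{j=1}^m\int_t^Tc_j\,\eta_j^2\,ds .
\]

\begin{lemma}\label{lem:second}
For every shift $\psi$,
\[
\tfrac12\mathcal D_\nu\le Q(\psi)+C\|\zeta\|_\infty^2
+C\sum_j\int_{\{D_j<t\}}|\dot w_0(D_j-t)|\,|\eta_j|\,ds .
\]
In particular, if $h=0$ and $w_0=0$, then
\begin{equation}\label{eq:stab}
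Q(\psi)\ge-C\|\zeta\|_\infty^2 .
\end{equation}
\end{lemma}

\begin{proof}
The implied constants in $O(\cdot)$ are of type $C$. Those in $O_*(\cdot)$ and $o(\cdot)$ may depend on everything except $\eps$.

For small $|\eps|$, the map $t_\eps(s)=s+\eps\psi(s)$ is bi-Lipschitz and sends $[t,T]$ onto $[t+\eps h,T]$. Apply the control $\mu\circ t_\eps^{-1}$ to the datum $(t+\eps h,w+\eps w_0)$, and let $X_\eps(s)$ be the resulting state at time $t_\eps(s)$. Then $\dot X_\eps=\dot t_\eps v_\eps$, where $v_\eps=v+\eps(0,\dot w_0(\cdot-t),0)$ for $s<t$ and
\[
v_\eps=F(X_\eps,X_\eps\circ\sigma_1,\dots,X_\eps\circ\sigma_m,\mu),\qquad
t_\eps(\sigma_j)=\ell_j(X_\eps),\qquad\text{on }[t,T].
\]
Put $N_\eps=\|X_\eps-X\|_\infty\ge|\eps|\|\psi\|_\infty$. We have $\sigma_j(s)\le s$ and
\begin{equation}\label{eq:sigma}
\sigma_j-D_j=\ell_j(X_\eps)-\ell_j(X)-\eps\psi(\sigma_j).
\end{equation}
Since $X$ is Lipschitz, Gronwall's inequality gives $N_\eps=O_*(\eps)$, and
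\[
|\sigma_j-D_j|+|X_\eps(\sigma_j)-X(D_j)|+|v_\eps-v|\le CN_\eps\quad\text{on }[t,T].
\]

Let $\xi=X_\eps-X-\eps\zeta$, which vanishes for $s\le t$. We use the identity
\[
X_\eps(\sigma_j)=X_\eps(D_j)+\bigl(t_\eps(\sigma_j)-t_\eps(D_j)\bigr)v(D_j)+E_j,\qquad
E_j=\int_{D_j}^{\sigma_j}\bigl(v_\eps(r)-v(D_j)\bigr)\dot t_\eps(r)\,dr .
\]
Here $t_\eps(\sigma_j)-t_\eps(D_j)=\eps\eta_j+\nabla\ell_j\cdot\xi+O(N_\eps^2)$. Expanding $F$, we find
\begin{align}
v_\eps-v&=\eps\mathcal M+\mathcal L\xi+\sum_jF_jE_j+O(N_\eps^2),\label{eq:veps}\\
\dot\xi-\mathcal L\xi&=\eps\dot\psi\,(v_\eps-v)+\sum_jF_jE_j+O(N_\eps^2).\label{eq:xi}
\end{align}

The set of $s$ for which $t$ lies between $D_j(s)$ and $\sigma_j(s)$ has measure $O(N_\eps)$, because $b_j\ge\beta^{-1}$. On this set $E_j=O(N_\eps)$. Elsewhere $E_j=O_*(\eps^2)$. Thus \eqref{eq:xi} gives $\|\xi\|_\infty=O_*(\eps^2)$. It follows that $N_\eps/|\eps|\to\|\zeta\|_\infty$. By \eqref{eq:sigma} and \eqref{eq:veps}, $(\sigma_j-D_j)/\eps\to\eta_j$ uniformly and $(v_\eps-v)/\eps\to\mathcal M$ in $L^1$.

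Off the exceptional set, split $v_\eps(r)-v(D_j)$ into $v(r)-v(D_j)$ and $v_\eps(r)-v(r)$. The second part is $O(N_\eps)$ if $D_j>t$, and is explicit if $D_j<t$. Dominated convergence now yields
\[
E_j=\eps^2\Bigl(\tfrac12\eta_j^2\,\dot v(D_j)+\mathbf 1_{\{D_j<t\}}\,\eta_j\,(0,\dot w_0(D_j-t),0)\Bigr)+E_j',
\qquad\|E_j'\|_1\le CN_\eps^2+o(\eps^2).
\]
The cost of the perturbed control is
\[
G(X_\eps(T))+\nu\int_t^T|\mu|^2\dot t_\eps\,ds
=\rho_\nu(t,w)+\eps\Bigl(p(T)\cdot\zeta(T)+\nu\int_t^T|\mu|^2\dot\psi\Bigr)+p(T)\cdot\xi(T)+O(N_\eps^2).
\]
It is an upper bound for $\rho_\nu(t+\eps h,w+\eps w_0)$. Compute $p(T)\cdot\xi(T)$ from \eqref{eq:dual} and \eqref{eq:xi}, and add the bounds for $\eps$ and $-\eps$. This proves the first claim. The second follows because $\mathcal D_\nu=0$ when $h=0$ and $w_0=0$.
\end{proof}

\section{Semiconcavity for one positive delay}\label{sec:one}

With one positive delay, the shift can be chosen so that $\eta_1$ vanishes outside a set of arbitrarily small measure.

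\begin{theorem}\label{thm:A}
Let Assumptions \ref{ass:data} and \ref{ass:mon} hold, with $m=1$ and $\tau_1>0$. For every $R>0$ there is $C$ such that
\[
\rho(t+h,w+w_0)+\rho(t-h,w-w_0)-2\rho(t,w)\le C\bigl(|h|+\|w_0\|_\infty\bigr)^2
\]
whenever $t\pm h\in I$ and $w\pm w_0\in V(R)$.
\end{theorem}

\begin{proof}
We drop the index $j$. Fix a test datum, and put $N=|h|+\|w_0\|_\infty$. The value $\eta(t)$ does not depend on the shift, and $|\eta(t)|\le CN$. For $0<\delta<(T-t)/2$, let $\eta_*(s)=\eta(t)\,(1-(s-t)/\delta)_+$. On $[t,T-\delta]$ we couple \eqref{eq:zeta} with
\[
\dot\psi=\dot\psi\circ D+\frac{\dot\eta_*-\mathcal N}{b}.
\]
Let $\tau_*>0$ be the minimum of $\tau$ on $I\times\{|z|\le R'\}$. On each successive interval of length $\tau_*$ the delayed terms are known, and the system is a linear ordinary differential equation with coefficients bounded by $C$. The $L^1$ norm of its forcing term is at most $C(N+\|\dot\psi\|_1+\|\zeta\|_\infty)$, where the norms are taken over earlier times. The number of steps is bounded, so
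\begin{equation}\label{eq:sync}
\|\dot\psi\|_1+\|\zeta\|_\infty\le CN .
\end{equation}
Extend $\psi$ affinely to $[T-\delta,T]$ so that $\psi(T)=0$. Then $\psi$ is a shift, and \eqref{eq:sync} still holds, with $C$ independent of $\delta$.

By \eqref{eq:eta}, $\eta=\eta_*$ on $[t,T-\delta]$. Hence $|\eta|\le CN$ everywhere, and $\eta=0$ on $[t+\delta,T-\delta]$. In Lemma \ref{lem:second}, the integrals containing $c$ and $\dot w_0$ therefore tend to zero with $\delta$. The other terms are at most $CN^2$, by \eqref{eq:MN} and \eqref{eq:sync}. So $\mathcal D_\nu\le CN^2$, and Lemma \ref{lem:red} concludes the proof.
\end{proof}

\section{The area estimate}\label{sec:area}

In this section we deduce from \eqref{eq:stab} that the integrals of $c_j$ over short intervals are bounded. The test shifts come from a lemma on iterated integrals, which is independent of the control problem.

\subsection{Iterated integrals}

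Let $J=[s_-,s_+]$. For a Lipschitz pair $\varphi=(\varphi_0,\varphi_1):J\to\R^2$ and a bounded function $B$, write
\[
[B]_e(s)=\int_{s_-}^sB\dot\varphi_e,\qquad e\in\{0,1\}.
\]
A \emph{monomial} is a quadratic form $\varphi\mapsto\int_J\Xi\,[Z]_{e'}\,\dot\varphi_e$, where $\Xi,Z:J\to\R$ are Lipschitz. It is \emph{mixed} if $e\ne e'$.

\begin{lemma}\label{lem:osc}
Let $\mathcal Q(\varphi)=\sum_{r=1}^d\int_J\Xi_r[Z_r]_{e_r'}\dot\varphi_{e_r}$ be a sum of $d$ monomials, and let
\[
\mathcal A=\sum_{r\ \mathrm{mixed}}\int_J\Xi_r\dot Z_r .
\]
For every $K\ge1$ there is a Lipschitz pair $\varphi$, vanishing at $s_\pm$, such that
\begin{equation}\label{eq:closed}
[B]_e(s_+)=0,\qquad\|[B]_e\|_\infty\le C_dK\|B\|_\infty
\end{equation}
for all $B\in\{\Xi_r,Z_r:1\le r\le d\}$ and $e\in\{0,1\}$, and
\[
\mathcal Q(\varphi)\le-\frac{K|\mathcal A|}{C_d}
+C_d\sum_{r=1}^d\|\Xi_r\|_\infty\bigl(\|Z_r\|_\infty+K^2\osc Z_r\bigr).
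\]
The constant $C_d$ depends only on $d$ and grows at most polynomially.
\end{lemma}

\begin{proof}
If $\mathcal A=0$, take $\varphi=0$. Otherwise put $K'=-K\operatorname{sign}\mathcal A$.

\emph{Step 1: a vector-valued pair.} List the functions $\Xi_r,Z_r$ as $B_1,\dots,B_{2d}$. Define a column vector $U=(U_0,\dots,U_{2d})^\top$ by
\[
U_0=1,\qquad U_i=\frac{B_i-B_i(s_-)}{12dK\osc B_i},
\]
with $U_i=0$ if $B_i$ is constant. Then $|U-U(s_-)|\le1/(6K)$, so the symmetric matrix $S=K'(UU^\top-U(s_-)U(s_-)^\top)$ has norm at most $1/2$. Set
\[
\Gamma=\begin{pmatrix}\mathrm{Id}&S\\S&\mathrm{Id}\end{pmatrix},\qquad
E=K'\begin{pmatrix}0&U\dot U^\top\\U\dot U^\top&0\end{pmatrix}.
\]
The matrix $\Gamma$ is invertible, $\Gamma(s_-)=\mathrm{Id}$, and $\dot\Gamma=E+E^\top$. Let $P$ solve
\[
\dot P=E\Gamma^{-1}P,\qquad P(s_-)=\mathrm{Id}.
\]
Both $PP^\top$ and $\Gamma$ solve $\dot Y=E\Gamma^{-1}Y+Y\Gamma^{-1}E^\top$ with the same initial value. Hence $PP^\top=\Gamma$, and every row of $P$ is a unit vector of $\R^{4d+2}$.

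Let $P^0$ and $P^1$ be the upper and lower halves of $P$, with rows $P^e_i$, $0\le i\le2d$. Then $\dot P^e=Uu_e$ for the row vectors
\[
u_0=K'(0,\dot U^\top)\Gamma^{-1}P,\qquad u_1=K'(\dot U^\top,0)\Gamma^{-1}P .
\]
From $PP^\top=\Gamma$ we get $P^eu_e^\top=0$ and $P^{1-e}u_e^\top=K'\dot U$. Define
\[
\chi_e=P_0^e,\qquad\langle B_i\rangle_e=B_i(s_-)P_0^e+12dK(\osc B_i)P_i^e .
\]
Then $\dot\chi_e=u_e$, and for each $B=B_i$,
\begin{equation}\label{eq:virt}
|\chi_e|\le1,\qquad\frac{d}{ds}\langle B\rangle_e=B\dot\chi_e,\qquad
|\langle B\rangle_e-B(s_-)\chi_e|\le12dK\osc B .
\end{equation}
Moreover, $\langle B\rangle_{e'}\cdot\dot\chi_e$ equals $0$ if $e=e'$, and $K'\dot B$ if $e\ne e'$. Therefore
\begin{equation}\label{eq:trace}
\sum_r\Xi_r\,\langle Z_r\rangle_{e_r'}\cdot\dot\chi_{e_r}=K'\sum_{r\ \mathrm{mixed}}\Xi_r\dot Z_r\qquad\text{a.e.\ on }J .
\end{equation}

\emph{Step 2: a scalar pair.} Split $J$ into $4d+1$ consecutive intervals, on each of which \eqref{eq:trace} has integral $-K|\mathcal A|/(4d+1)$. In the interior of the $l$th one, choose a closed interval $J^l$ that carries at least half of this integral. The scalar product in \eqref{eq:trace} is a sum over $4d+2$ coordinates. So there is one coordinate, whose entries we denote by $\chi_e^l$ and $\langle B\rangle_e^l$, for which
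\begin{equation}\label{eq:coord}
\sum_r\int_{J^l}\Xi_r\langle Z_r\rangle^l_{e_r'}\dot\chi^l_{e_r}\le-\frac{K|\mathcal A|}{2(4d+1)(4d+2)} .
\end{equation}
These scalar functions also satisfy \eqref{eq:virt}.

Let $\varphi^l$ be the continuous pair that equals $\chi^l$ on $J^l$, vanishes outside the $l$th interval and at its endpoints, and is affine on the two remaining pieces. We call these pieces ramps. The conditions $[B_i]_e(s_+)=0$ are $4d$ linear equations. They have a solution $\varphi=\sum_l\theta_l\varphi^l$ with $\max_l|\theta_l|=1$.

Each $\varphi_e$ has variation at most $1$ on each ramp. On $J^l$, the function $(B-B(s_-))\dot\varphi_e$ has the primitive $\theta_l(\langle B\rangle_e^l-B(s_-)\chi_e^l)$. By \eqref{eq:virt},
\[
|[B]_e-B(s_-)\varphi_e|\le C_dK\osc B\quad\text{on }J .
\]
This proves \eqref{eq:closed}. It also shows that, on $J^l$, the difference $[Z_r]_e-\theta_l\langle Z_r\rangle_e^l$ is a constant of size at most $C_dK\osc Z_r$. By \eqref{eq:closed} for $\Xi_r$, these constants contribute at most $C_dK^2\|\Xi_r\|_\infty\osc Z_r$ to the $r$th monomial. The ramps contribute at most $C_d\|\Xi_r\|_\infty(\|Z_r\|_\infty+K\osc Z_r)$. What remains of $\mathcal Q(\varphi)$ is the sum of the left-hand sides of \eqref{eq:coord} with weights $\theta_l^2$, one of which equals $1$.
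\end{proof}

\subsection{A local estimate}

We return to the minimizer fixed in Section \ref{sec:reg}, and assume $\|\ddot w\|_1\le3R$. We work in one of two cases:
\begin{itemize}
\item[(H1)] $m=1$;
\item[(H2)] $m\ge2$, and $\tau_1(s,z),\dots,\tau_m(s,z)$ are positive and pairwise distinct for every $(s,z)$.
\end{itemize}
Let $\delta\in(0,1]$. In case (H2) we require $\beta\delta$ to be smaller than all $\tau_i$ and all $|\tau_i-\tau_j|$, $i\ne j$, on $I\times\{|z|\le R'\}$. Constants are independent of $\delta$ until it is fixed in Proposition \ref{prop:area}.

An interval $[s_-,s_+]\subset[t,T]$ is \emph{short} if $s_+-s_-\le\delta$ and $D_i(s_+)\le s_-$ for all $i$. In case (H2) the second condition follows from the first. Put
\[
\Lambda_i(J)=\sup_{[r,r']\subset J}\Bigl|\int_r^{r'}c_i\Bigr|,\qquad
\Lambda=\max_i\ \sup_{J\ \mathrm{short}}\Lambda_i(J)<\infty .
\]
The bound on $\ddot w$ gives
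\begin{equation}\label{eq:hist}
\Lambda_i(J)\le C\qquad\text{if }D_i(J)\subset(-\infty,t].
\end{equation}
Let $\Sigma_i$ be the set of iterates $T,D_i(T),D_i^2(T),\dots$ that are larger than $t$. It is finite, since $s-D_i(s)\ge\nu$.

\begin{lemma}\label{lem:sum}
For every Lipschitz $u:[t,T]\to\R$,
\[
\Bigl|\int_t^Tc_iu\Bigr|\le\frac{C\Lambda}{\delta}\Bigl(\Var u+\sum_{s\in\Sigma_i}|u(s)|\Bigr).
\]
Moreover, $\sum_{s\in\Sigma_i}|\nabla_z\tau_i(s,x(s))|^2\le C$.
\end{lemma}

\begin{proof}
The intervals $[\max\{t,D_i(s)\},s]$, $s\in\Sigma_i$, partition $[t,T]$. Each is a union of at most $C/\delta$ short intervals. On each, the primitive of $c_i$ that vanishes at the left endpoint is thus bounded by $C\Lambda/\delta$. Integration by parts gives the first claim.

Since $\tau_i(s,\cdot)$ is nonnegative and locally $C^{1,1}$ on $\R^n$, Taylor's formula in the direction $-\nabla_z\tau_i$ gives
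\begin{equation}\label{eq:glaeser}
|\nabla_z\tau_i|^2\le C\tau_i\qquad\text{for }|z|\le R' .
\end{equation}
Finally, $\sum_{s\in\Sigma_i}\tau_i(s,x(s))\le\sum_{s\in\Sigma_i}(s-D_i(s))\le T-t_0+\bar\tau+1$.
\end{proof}

Fix an index $j$ and an integer $k\ge1$, with $k=1$ in case (H2). A \emph{chain} consists of a nondegenerate short interval $J=[s_-,s_+]$ and integers $k_-,k_+\in[1,k]$ with the following properties:
\begin{itemize}
\item for $-k_-\le l<k_+$, the map $\gamma_l=D_j^{-l}$ is defined on $J$, and $J_l:=\gamma_l(J)\subset[t,T]$;
\item for these $l$ and all $i$, the point $t$ is not interior to $D_i(J_l)$, and $D_i(T)$ is not interior to $J_l$.
\end{itemize}
The intervals $J_l$ are the \emph{members} of the chain. They have length at most $\beta^k\delta$, and they do not overlap because $J$ is short. We have $D_j(J_l)=J_{l-1}$ for $l>-k_-$. No other image $D_i(J_l)$ overlaps a member. This follows from monotonicity in case (H1), and from the restriction on $\delta$ in case (H2).

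An \emph{end} of the chain is a pair $(i,J')$, with $J'\subset[t,T]$ an interval, such that exactly one of $J'$ and $D_i(J')$ is a member. Set
\[
\Lambda_{\rm end}=\max_{(i,J')\ \mathrm{end}}\Lambda_i(J'),\qquad
\omega=\max_{i,l}\ \osc_{J_l}b_i .
\]

\begin{lemma}\label{lem:local}
There is $M=M(n,m,\beta)\ge1$ such that, for every chain and every $K\ge1$,
\[
K\Bigl|\int_Jc_j\Bigr|\le M^k\bigl(\Lambda_j(J)+(1+K^2\omega)\Lambda_{\rm end}\bigr)+C_{k,K}(1+\delta\Lambda).
\]
Here $C_{k,K}$ depends only on $k$, $K$, the data, $R$ and $\beta$.
\end{lemma}

\begin{proof}
We apply \eqref{eq:stab}, so we take $h=0$ and $w_0=0$. In this proof $C$ may depend on $k$ and $K$, and $M$ may increase from line to line.

\emph{Step 1: the shift.} Put $e(l)=0$ for $l\ge0$ and $e(l)=1$ for $l<0$. Given a Lipschitz pair $\varphi$ on $J$ that vanishes at $s_\pm$, define $\psi$ by $\psi(t)=0$ and
\[
\dot\psi\circ\gamma_l=\dot\varphi_{e(l)}/b_j\quad\text{on }J,\qquad\dot\psi=0\quad\text{outside the members}.
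\]
With $\pi_l=\dot\gamma_l/b_j$, we have for every bounded $B$
\begin{equation}\label{eq:pull}
\int_{\gamma_l(s_-)}^{\gamma_l(s)}B\dot\psi=[\pi_l\,B\circ\gamma_l]_{e(l)}(s),\qquad s\in J .
\end{equation}
Note that $\pi_0=1/b_j$ and $\pi_{-1}=1$.

By a \emph{coefficient} we mean one of the functions $1$, $b_i$, $q_i\cdot v\circ D_i$, or a component of $v,q_0,\dots,q_m$. Coefficients are bounded by $C$, and are Lipschitz in the interior of each member. We consider only pairs $\varphi$ such that
\begin{equation}\label{eq:close2}
\int_{J_l}B\dot\psi=0\qquad\text{for every member $J_l$ and every coefficient $B$.}
\end{equation}
Then $\psi$ vanishes outside the members, and is a shift. The leading parts of $\zeta$ and $\eta_i$ are
\[
\bar\zeta(s)=\int_t^sv\dot\psi,\qquad\bar\eta_i(s)=\int_t^sb_i\dot\psi-\psi(D_i(s)).
\]
By \eqref{eq:close2}, $\bar\zeta$ vanishes outside the members. Since $\dot{\bar\eta}_i=b_i(\dot\psi-\dot\psi\circ D_i)$, the functions $\bar\eta_i$ are as follows:
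\begin{itemize}
\item on $J$ we have $\bar\eta_j=\varphi_0-\varphi_1$;
\item for an end $(i,J_l)$ we have $\bar\eta_i\circ\gamma_l=[\pi_l\,b_i\circ\gamma_l]_{e(l)}$;
\item for an end $(i,D_i^{-1}(J_l))$ we have $\bar\eta_i\circ D_i^{-1}\circ\gamma_l=-[\pi_l]_{e(l)}$;
\item elsewhere, and at the endpoints of these intervals, $\bar\eta_i=0$.
\end{itemize}

\emph{Step 2: the leading part of $Q$.} Replacing $\zeta,\eta_i$ by $\bar\zeta,\bar\eta_i$ in $Q$ gives
\[
\bar Q=\int_t^T\dot\psi\Bigl(q_0\cdot\bar\zeta+\sum_iq_i\cdot\bar\zeta\circ D_i+\sum_i(q_i\cdot v\circ D_i)\bar\eta_i\Bigr)
+\frac12\sum_i\int_t^Tc_i\bar\eta_i^2 .
\]
By \eqref{eq:pull}, the first integral is a sum of monomials with $\|\Xi\|_\infty,\|Z\|_\infty\le C$. Mixed monomials come only from the member $J_0$ and the index $i=j$. One of them has $Z=1$. In the others, $\Xi$ and $Z$ are corresponding components of $q_j/b_j$ and $v\circ D_j$.

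On each interval listed in Step 1, let $\Phi$ be the primitive of $c_i$ that vanishes at the left endpoint. There $\frac12\int c_i\bar\eta_i^2=-\int\Phi\bar\eta_i\dot{\bar\eta}_i$. For $(j,J)$ this gives four monomials with $Z=1$ and $\|\Xi\|_\infty\le\Lambda_j(J)$. Each end gives one unmixed monomial, with $Z=\pi_l$ or $Z=\pi_l\,b_i\circ\gamma_l$, and with $|\Xi|\le\Lambda_{\rm end}|Z|$. Such a $Z$ is a product of at most $k+2$ factors $(b_{i'}\circ\gamma_{l'})^{\pm1}$, where $J_{l'}$ is a member. Hence $\|Z\|_\infty\le M^k$ and $\osc Z\le M^k\omega$.

Let $\mathcal Q$ be the sum of all these monomials. We add monomials with $\Xi=0$ and $Z=\pi_l\,B\circ\gamma_l$, for all members and coefficients, so that \eqref{eq:closed} implies \eqref{eq:close2}. The number of monomials is at most $k$ times a constant depending on $n$ and $m$. Monomials with $Z=1$ do not contribute to $\mathcal A$, so
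\[
\mathcal A=\int_J\frac{q_j}{b_j}\cdot\frac{d}{ds}(v\circ D_j)=\int_Jc_j .
\]
Take the pair $\varphi$ given by Lemma \ref{lem:osc}. It satisfies \eqref{eq:close2}, and
\begin{equation}\label{eq:Qbar}
\bar Q=\mathcal Q(\varphi)\le-M^{-k}K\Bigl|\int_Jc_j\Bigr|+M^k\bigl(\Lambda_j(J)+(1+K^2\omega)\Lambda_{\rm end}\bigr)+C .
\end{equation}
The second part of \eqref{eq:closed} gives, for all $s$ and all coefficients $B$,
\begin{equation}\label{eq:prim}
\Bigl|\int_t^sB\dot\psi\Bigr|\le C,\qquad\Bigl|\int_t^sc_i\bar\eta_i\Bigr|\le C\Lambda .
\end{equation}
To see the last bound, note that each interval listed in Step 1 is a union of at most $C$ short intervals, so $|\Phi|\le C\Lambda$. On it, a primitive of $c_i\bar\eta_i$ is $\Phi\bar\eta_i-\int\Phi\dot{\bar\eta}_i$, and $\int\Phi\dot{\bar\eta}_i$ is a sum of at most two terms $\pm[\Xi]_e$.

\emph{Step 3: the remainder.} Let $\xi_0=\zeta-\bar\zeta$ and $\xi_i=\eta_i-\bar\eta_i$. They vanish at $t$, and $\dot\xi_0=\mathcal M$, $\dot\xi_i=\mathcal N_i$. The function $\bar\zeta$ is bounded by $C$ and supported in the members, so $\|\bar\zeta\|_1+\|\bar\zeta\circ D_i\|_1\le C\delta$. By \eqref{eq:MN} and Gronwall's inequality,
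\[
\|\xi_i\|_\infty+\Var\xi_i\le C\delta\quad(0\le i\le m),\qquad\|\zeta\|_\infty\le C .
\]
Now
\[
Q-\bar Q=\int\dot\psi\Bigl(q_0\cdot\xi_0+\sum_iq_i\cdot\xi_0\circ D_i+\sum_i(q_i\cdot v\circ D_i)\xi_i\Bigr)
+\sum_i\int c_i\bar\eta_i\xi_i+\frac12\sum_i\int c_i\xi_i^2 .
\]
By \eqref{eq:prim} and integration by parts, the first two terms are at most $C\delta(1+\Lambda)$.

Each member contains at most two points of $\Sigma_i$. So for all but $C$ points $s\in\Sigma_i$, neither $s$ nor $D_i(s)$ lies in a member. At such a point $\psi(s)=\psi(D_i(s))=\bar\eta_i(s)=0$, and $\zeta(s)=\xi_0(s)$ has zero time component. Hence $|\xi_i(s)|=|\eta_i(s)|\le C\delta\,|\nabla_z\tau_i(s,x(s))|$. Lemma \ref{lem:sum}, with $u=\xi_i^2$, then bounds the last term by $C\delta^{-1}\Lambda\delta^2$.

Thus $Q\le\bar Q+C(1+\delta\Lambda)$, while \eqref{eq:stab} gives $Q\ge-C$. Together with \eqref{eq:Qbar}, this proves the lemma.
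\end{proof}

\subsection{The uniform bound}

For several delays we use the condition
\begin{equation}\label{eq:kappa}
\bigl|\nabla_z\tau_j(s,z)\cdot\bigl(f(s,z,y,a)-f(s,z,y,a')\bigr)\bigr|\le\kappa
\quad\text{for all $j$, $(s,z,y,a)\in\mathcal K_R$ and $a'\in A$.}
\end{equation}

\begin{proposition}[Area estimate]\label{prop:area}
There is $\kappa=\kappa(n,m,\beta)>0$ with the following property. Assume \textup{(H1)}, or \textup{(H2)} and \eqref{eq:kappa}. Then there are $\delta>0$ and $C$, depending only on the data, $R$ and $\beta$, such that $\Lambda\le C$ for every $\nu$, every test datum with $\|\ddot w\|_1\le3R$, and every minimizer.
\end{proposition}

\begin{proof}
\emph{Case} (H2). Choose $j$ and a short interval on which $|\int c_j|\ge\Lambda/2$. Cut it at the points $D_i^{-1}(t)$ and $D_i(T)$, and at their preimages under $D_j$, whenever these exist. One of the pieces, $J$, satisfies $|\int_Jc_j|\ge\Lambda/(8m+2)$. If $D_j(J)\subset(-\infty,t]$, we conclude by \eqref{eq:hist}.

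Otherwise $J$ defines a chain with $k_\pm=1$. Its ends have length at most $\beta^2\delta$, so $\Lambda_{\rm end}\le(\beta^2+1)\Lambda$. By \eqref{eq:kappa}, $\omega\le\kappa+C\delta$. Lemma \ref{lem:local} gives
\[
K\Lambda\le M_0(1+K^2\kappa)\Lambda+C_K(1+\delta\Lambda),\qquad M_0=M_0(n,m,\beta)\ge1 .
\]
Take $K=4M_0$ and $\kappa=K^{-2}$, and then $\delta$ so small that $C_K\delta\le M_0$. We obtain $\Lambda\le C$.

\emph{Case} (H1). Here $\omega$ need not be small. We use the fact that it is small where the delay is small, and cross the remaining region with long chains.

Drop the index $j$. Write $\Sigma=\{s_0>\dots>s_{l_*}\}$ with $s_l=D^l(T)$, and put $I_l=[\max\{t,D(s_l)\},s_l]$. Let $\lambda_l$ be the maximum of $|\int c|$ over subintervals of $I_l$ of length at most $\delta$. Set $\lambda_l=0$ for integers $l\notin[0,l_*]$, and $\lambda=\max_l\lambda_l$. A short interval is covered by two consecutive intervals $I_l$, so $\Lambda\le2\lambda$.

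Fix $l\in[0,l_*]$ and $k\ge1$. The interior of $I_l$ contains at most one of the points $D^{-r}(t)$, $r\ge0$. Cutting there, we find a short interval $J\subset I_l$, with no such point in its interior, for which $|\int_Jc|\ge\lambda_l/2$. If $D(J)\subset(-\infty,t]$, then $\lambda_l\le C$ by \eqref{eq:hist}, and the bounds \eqref{eq:far} and \eqref{eq:near} below hold trivially.

Otherwise, form the chain with $k_\pm\le k$ as large as possible. It has at most two ends. The lower one is $J_{-k_-}$, which lies in $I_{l+k}$ or is mapped by $D$ into $(-\infty,t]$. The upper one, if it exists, lies in $I_{l-k}$. Hence
\[
\Lambda_{\rm end}\le C+2\beta^k\max\{\lambda_{l-k},\lambda_{l+k}\}.
\]
Since $\Lambda_1(J)\le\lambda_l$, Lemma \ref{lem:local} yields, for $K\ge4M^k$,
\begin{equation}\label{eq:rec}
\lambda_l\le8(M\beta)^k(K^{-1}+K\omega)\max\{\lambda_{l-k},\lambda_{l+k}\}+C_{k,K}(1+\delta\lambda).
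\end{equation}

We use \eqref{eq:rec} in two ways. First, we always have $\omega\le\beta$. Taking $K=4M^k$, we find $M_1=M_1(n,\beta)\ge1$ such that
\begin{equation}\label{eq:far}
\lambda_l\le M_1^k\max\{\lambda_{l-k},\lambda_{l+k}\}+C_k(1+\delta\lambda)\qquad\text{for all $l$ and $k$.}
\end{equation}

Second, let $\tau_0\in(0,1]$, and call $l$ \emph{bad} if $0\le l\le l_*$ and $s_l-D(s_l)>\tau_0$. Suppose that $l\in[0,l_*]$ is not bad, and take $k=1$. Both members of the chain lie within distance $(1+\beta)\tau_0$ of $s_l$, so $\tau(s,x(s))\le C\tau_0$ on them. Since $b=1-\partial_s\tau-\nabla_z\tau\cdot\dot x$, inequality \eqref{eq:glaeser} gives $\omega\le C\sqrt{\tau_0}$. Choose first $K$ large and then $\tau_0$ small, both independently of $\delta$. Then \eqref{eq:rec} becomes
\begin{equation}\label{eq:near}
\lambda_l\le\frac1{4M_1^2}\max\{\lambda_{l-1},\lambda_{l+1}\}+C(1+\delta\lambda)\qquad\text{if $l$ is not bad.}
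\end{equation}
This also holds for $l\notin[0,l_*]$.

The number of bad indices is at most $N_0=\lceil(T-t_0+\bar\tau+1)/\tau_0\rceil$. Choose $l$ with $\lambda_l=\lambda$. The sets $\{l':k<|l'-l|<3k\}$, for $k=1,3,\dots,3^{N_0}$, are disjoint. So one of them contains no bad index. For this $k$, we may iterate \eqref{eq:near} $k$ times starting from $l\pm2k$, and get
\[
\lambda_{l\pm2k}\le(4M_1^2)^{-k}\lambda+C(1+\delta\lambda).
\]
Now apply \eqref{eq:far} with $2k$ in place of $k$. As $k\le3^{N_0}$, we obtain $\lambda\le\lambda/4+C(1+\delta\lambda)$. For small $\delta$ this gives $\lambda\le C$.
\end{proof}

\section{Semiconcavity for vanishing and multiple delays}\label{sec:many}

With the area estimate, the terms \eqref{eq:bad} can be bounded without any synchronization.

\begin{theorem}\label{thm:B}
Let Assumptions \ref{ass:data} and \ref{ass:mon} hold with $m=1$. The delay may vanish. For every $R>0$ there is $C$ such that
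\begin{multline}\label{eq:final}
\rho(t+h,w+w_0)+\rho(t-h,w-w_0)-2\rho(t,w)\\
\le C\bigl(|h|+\|w_0\|_\infty\bigr)\bigl(|h|+\|w_0\|_\infty+\|\dot w_0\|_1\bigr)
\end{multline}
whenever $t\pm h\in I$ and $w\pm w_0\in V_{BV}(R)$.
\end{theorem}

\begin{theorem}\label{thm:C}
For all $n\ge1$, $m\ge2$ and $\beta\ge1$ there is $\kappa>0$ with the following property. Let Assumptions \ref{ass:data} and \ref{ass:mon} hold, and let the delays be positive and pairwise distinct at every point. Let $R>0$ be such that \eqref{eq:beta} and \eqref{eq:kappa} hold. Then there is $C$ such that \eqref{eq:final} holds whenever $t\pm h\in I$ and $w\pm w_0\in V_{BV}(R)$.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{thm:B} and \ref{thm:C}]
Take $\kappa$ and $\delta$ from Proposition \ref{prop:area}. Fix a test datum with $\|\ddot w\|_1\le3R$, and put $N=|h|+\|w_0\|_\infty$. Let $\psi$ be the shift that is affine on $[t,\min\{t+\nu,T\}]$ and zero afterwards. Then $\|\dot\psi\|_1=|h|$, and \eqref{eq:zeta}--\eqref{eq:MN} give
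\[
\|\zeta\|_\infty+\|\eta_i\|_\infty+\Var\eta_i\le CN .
\]
Let $s\in\Sigma_i$ be any point other than the two smallest. Then $D_i(s)>t+\nu$, so $\psi(s)=\psi(D_i(s))=0$ and
\[
|\eta_i(s)|\le CN|\nabla_z\tau_i(s,x(s))| .
\]
By Lemma \ref{lem:sum} and Proposition \ref{prop:area}, $|\int_t^Tc_i\eta_i^2|\le CN^2$. Hence $Q(\psi)\le CN^2$. The last term in Lemma \ref{lem:second} is at most $CN\|\dot w_0\|_1$. Thus $\mathcal D_\nu\le CN(N+\|\dot w_0\|_1)$, and Lemma \ref{lem:red} applies.
\end{proof}

\begin{remark}
The right-hand side of \eqref{eq:final} is at most $C(h^2+\|w_0\|_{H^1}^2)$. Each class of piecewise $C^{1,1}$ histories used in \cite[Theorems 6.5 and 6.6]{JMWZZ} is contained in some $V_{BV}(R)$.
\end{remark}

\begin{remark}\label{rem:const}
Theorem \ref{thm:C} applies to the dependence on constant delays. Let $\theta_1,\dots,\theta_m\in(0,\bar\tau)$ be distinct. Add states $z'_j$ with $\dot z_j'=0$, and put $\tau_j=\theta_j+\chi(z_j')$, where $\chi$ is smooth, uniformly small, and equal to the identity near $0$. Then $\mathsf b_j\equiv1$, and the left-hand side of \eqref{eq:kappa} is zero. So, for data as in Assumption \ref{ass:data} and a history in $V_{BV}(R)$, the optimal value is locally semiconcave in the vector of delays wherever they are positive and distinct. By Alexandrov's theorem, it has a second-order expansion at almost every vector of delays.
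\end{remark}

\section{Counterexamples}\label{sec:ex}

In all three examples the data are smooth, $t=t_0=0$ and $g=0$. The state is $(x,u)\in\R^2$, with $\dot u=0$. The history of $u$ is a constant $\eps$ with $|\eps|\le1/4$, and we write $\rho(\eps)$ for the value. Either of \eqref{eq:A} and \eqref{eq:B} would make $\rho(\eps)-C\eps^2$ concave for some $C$. Let $\chi$ be a smooth function with $|\chi|\le1/2$ and $\chi(u)=u$ for $|u|\le1/4$.

\begin{example}[A delayed time that stalls]
Let $T=3$ and $\dot x=\alpha\in[-1,1]$, with zero history for $x$. Choose one positive delay such that $D(s)=1+\chi(u)(s-2)$ for $s\in[2,3]$. Let $\vartheta\ge0$ be smooth, supported in $(2,3)$, and of integral $1$. Take the running cost $\frac12\alpha^2+\vartheta(s)x(D(s))$. The total cost is $\int_0^3(\frac12\alpha^2+P\alpha)$, where
\[
P(r)=\int\vartheta(s)\mathbf 1_{\{r<D(s)\}}\,ds\in[0,1].
\]
The optimal control is $\alpha=-P$, and
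\[
\rho(\eps)=-\frac12\iint\vartheta(s)\vartheta(s')\min\{D(s),D(s')\}\,ds\,ds' .
\]
This is an affine function of $\eps$ plus $\frac{|\eps|}4\iint\vartheta(s)\vartheta(s')|s-s'|\,ds\,ds'$. So $\rho$ has a convex corner at $0$. Assumption \ref{ass:mon} cannot be dropped from Theorem \ref{thm:A}, even for a cost that is uniformly convex in the control.
\end{example}

\begin{example}[Two delays and Lipschitz histories]
Let $T=1$, $\dot x=0$, $A=[-1,1]$, $\tau_1=1$ and $\tau_2=3+\chi(u)$. Take the running cost $\alpha(s)\bigl(x(D_1(s))+x(D_2(s))\bigr)$. These data satisfy the hypotheses of Theorem \ref{thm:C}. For an integer $k\ge2$, give $x$ the history $\theta\mapsto\sin(2\pi k\theta)/(2\pi k)$. All these histories lie in $V(1)$, and
\[
\rho(\eps)=-\int_0^1\frac{|\sin2\pi ks+\sin2\pi k(s-\eps)|}{2\pi k}\,ds=-\frac{2}{\pi^2k}\,|\cos\pi k\eps| .
\]
For $\eps=1/(2k)$ we get $\rho(\eps)+\rho(-\eps)-2\rho(0)=8\eps/\pi^2$. Letting $k\to\infty$, we see that $\rho$ has no modulus of semiconcavity on $V(1)$. Thus Theorem \ref{thm:A} is special to one delay, and $V_{BV}(R)$ cannot be replaced by $V(R)$ in Theorem \ref{thm:C}.
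\end{example}

\begin{example}[Two delays that cross]
Let $T=2$, $A=[-1,1]^2$ and $\dot x=\alpha_1$, with zero history for $x$. Let $\tau_1=1$ and $\tau_2=1+\chi(u)$, and take the running cost
\[
x(s)^2+\alpha_2(s)\bigl(x(D_1(s))-x(D_2(s))\bigr).
\]
All hypotheses of Theorem \ref{thm:C} hold, except that the delays coincide at $u=0$. Clearly $\rho(0)=0$. We claim that
\begin{equation}\label{eq:43}
\tfrac1{96}\eps^{4/3}\le\rho(\eps)+\eps\le4\eps^{4/3},\qquad0<\eps\le1/4 .
\end{equation}
The mechanism is the formation of a fine sawtooth, as in \cite{Mu}.

Put $\bar x(r)=\eps^{-1}\int_{r-\eps}^rx$. Then $|\dot{\bar x}|\le1$, $|\ddot{\bar x}|\le2/\eps$ and $\int_0^1\bar x^2\le\int_0^2x^2$. Minimizing over $\alpha_2$ gives
\[
\rho(\eps)+\eps=\inf_{\alpha_1}\Bigl\{\int_0^2x^2+\eps\int_0^1(1-|\dot{\bar x}|)\Bigr\}.
\]
Let $\ell=\eps^{2/3}$. If $\alpha_1$ alternates between $1$ and $-1$ on intervals of length $\ell$, the expression in braces is at most $2\ell^2+\eps^2(1+1/\ell)\le4\eps^{4/3}$.

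For the lower bound, take any control and any subinterval of $[0,1]$ of length $\ell$. If $|\dot{\bar x}|\ge1/2$ throughout it, the integral of $\bar x^2$ over it is at least $\ell^3/48=\eps^2/48$. Otherwise $|\dot{\bar x}|\le3/4$ on a part of length $\eps/8$, which contributes at least $\eps^2/32$ to the second term. There are at least $1/(2\ell)$ nonoverlapping subintervals, and \eqref{eq:43} follows.

If $\rho(\eps)+\eps-C\eps^2$ were concave near $0$, it would be nonpositive for small $\eps>0$, since its value and its right derivative vanish at $0$. This contradicts \eqref{eq:43}. Hence the delays in Theorem \ref{thm:C} cannot be allowed to cross.
\end{example}

\end{document}
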